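# A Square-Root Law for Consensus in Multiagent Thought Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Thought communication describes collaborating agents through latent thoughts, each held by some of them. It measures agreement in two ways: by how many agents hold a thought, and by how often all agents give the same answer. We determine how the first quantity limits the second when thoughts are independent. Suppose every thought is missed by at least a fraction $\varepsilon$ of the agents. On a balanced binary question, the least possible probability of dissent is $(1+o(1))\sqrt{2\varepsilon/\pi}$ as $\varepsilon\to0$, and a majority rule attains it. With $q$ equally likely answers, it has order $\min\{1,\sqrt{\varepsilon\log q}\}$. The standard bound, Finner's inequality, gives only order $\varepsilon\log q$. Our lower bounds hold for every sharing structure, every generating function, and all marginal distributions of the thoughts. For a given structure on $n$ agents, a linear program determines the least dissent within a factor $O(\sqrt{\log n})$. As a consequence, a dissent rate $\delta$ on an undetermined question certifies a thought held by all but $O(\delta^2)$ of the agents. The certificate uses answers alone, and no test based on pairs of answers can match it.

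## 1 Introduction

A group often has to settle on one of several acceptable options, such as a route, a plan, or a naming convention. Its members succeed because they have something in common to reason from. Yet that common ground is rarely complete. In a large group, each consideration may be known to almost everyone while none is known to all.

Zheng et al. (2025) give a language for this situation. In their model, the states of LLM agents are generated by latent thoughts, and the *agreement level* of a thought is the number of agents that hold it. Their method weights thoughts by agreement level. Their experiments report *consensus*, the frequency of unanimous answers, as evidence of successful communication. Their theory concerns the recovery of thoughts and does not connect these two quantities. This leaves a basic question:

<p align="center"><i>How widely must thoughts be shared for the agents to agree?</i></p>

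One might expect that when each thought is missed by one percent of the agents, a good rule would fail about one percent of the time. Finner's inequality allows this, and so do the pairwise statistics of the answers. We show that on a balanced binary question every rule fails more than four percent of the time. The cost of incomplete sharing is the square root of the missing fraction.

**Contributions.** *Theoretically*, we find the asymptotically exact minimum of the dissent probability for two answers (Thm. 1). For any number of answers, agents, and holders per thought, we find the logarithm of the best consensus up to universal constant factors (Thm. 2). We also show that one linear program nearly determines the least dissent on each individual sharing structure (Thm. 3).

*Practically*, we obtain guarantees that need no access to model states. High consensus forces the answer to be nearly a function of the most widely held thoughts (Thm. 4), and it yields a lower bound on their agreement level. This bound is quadratically stronger than what pairwise comparisons of answers can guarantee (Prop. 5).

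## 2 Problem Formulation

**Data-generating process.** We use the model of Zheng et al. (2025) at one fixed round. There are $n\ge2$ agents and finitely many thoughts $Z=(Z_1,\dots,Z_N)$. Agent $a$ holds the thoughts indexed by a nonempty set $S_a\subseteq[N]$. Its state and answer are
$$H^{(a)}=f_a(Z_{S_a}),\qquad Y_a=g_a(H^{(a)}).$$
For a differentiable generating function on a box, $S_a$ is read from the Jacobian support, as in their paper. We only need $f_a$ and $g_a$ to be measurable and the set of answers to be countable. Anything an agent has read is part of its state, and its sampling seed counts as a private thought.

Throughout, **the thoughts are mutually independent**. We call this whole specification a *system*. One real thought with a continuous distribution can encode countably many independent random variables. All our constructions can therefore be realized with real thoughts and the linear generating function $H^{(a)}=Z_{S_a}$.

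**Consensus.** Write
$$\mu_c=\mathbb P(Y_1=\dots=Y_n=c),\qquad \kappa=\sum_c\mu_c,\qquad \delta=1-\kappa .$$
We call $\kappa$ the *consensus* and $\delta$ the *dissent*. Constant answers give perfect consensus, so the answers must vary for the question to have content. A system is *$q$-diverse* if $\mathbb P(Y_a=c)\le1/q$ for all $a$ and $c$.

***Example 1.*** An even number $n$ of travellers choose between a car and a train. Each of $n$ considerations favors one option, by a fair coin flip, and traveller $a$ overlooks only the $a$-th. If everyone follows the first consideration, the first traveller must guess, and $\delta=1/2$. If everyone follows the majority of what they see, they split only when the full tally is tied. Then $\delta=\binom n{n/2}2^{-n}\le\sqrt{2/(\pi n)}$.

**The structure of thoughts.** The agreement level of thought $j$ is $\alpha_j=|\{a:j\in S_a\}|$. We define the *sharing gap* of the structure $S=(S_a)$ by
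$$\varepsilon(S)=\max_{w}\ \min_{j}\sum_{a:\,j\notin S_a}w_a, \tag{1}$$
where $w$ ranges over probability vectors on the agents. The gap lies in $[0,1)$. It vanishes exactly when some thought is *unanimous*, that is, held by everyone. If all agreement levels are at most $\alpha$, uniform weights give $\varepsilon(S)\ge1-\alpha/n$.

Logarithms are natural. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $I=\phi\circ\Phi^{-1}$ for the Gaussian isoperimetric profile.

## 3 Consensus Theory

We first treat *two answers* (§3.1), then *many answers* (§3.2), and then a *prescribed structure* (§3.3). The proofs are in Appx. A.

### 3.1 Consensus on *Two* Answers

Example 1 uses very simple thoughts and a very simple structure. A general system may have a separate continuous thought for every coalition, and each agent may follow its own rule. The first theorem shows that this freedom gains nothing asymptotically.

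**Theorem 1 (Majority is asymptotically optimal).** *Suppose the answers lie in $\{0,1\}$ and every agent gives each answer with probability at least $p\in(0,\frac12]$. If $\varepsilon(S)\ge\varepsilon>0$, then*
$$\delta\ \ge\ \kappa\,p\sqrt{\frac{\varepsilon}{1-\varepsilon}}, \tag{2}$$
*and for every $\eta\in(0,\frac12)$,*
$$\delta\ \ge\ 2\sqrt\varepsilon\ \frac{I(p)-I(\eta)}{1+6\sqrt\varepsilon/\eta^2}. \tag{3}$$
*For fixed $p$, the infimum of $\delta$ over such systems with $n$ agents and agreement levels at most $\alpha<n$ is*
$$\big(2I(p)+o(1)\big)\sqrt{1-\alpha/n}\qquad\text{as }\alpha/n\to1 .$$
*A threshold rule on fair bits attains this asymptotic value. For $p=\frac12$, the rule is majority and the constant is $\sqrt{2/\pi}$.*

**Interpretation and discussion.** To halve the least dissent, the fraction of agents missing each thought must shrink fourfold. To see why, reveal the thoughts one at a time. Whenever the predicted answer of the group moves, the agents who miss the new thought stay behind. These lags accumulate in a Euclidean norm, where a fraction $\varepsilon$ of the agents has size $\sqrt\varepsilon$.

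**Assumption.** Zheng et al. do not assume independence. Some such condition is necessary here, since nearly identical private thoughts would give nearly perfect consensus at agreement level one. If dependent thoughts arise from a structural causal model with independent noises, our theorems apply to those noises. An agent then holds every noise upstream of its state, and the conclusions concern common causes.

### 3.2 Consensus on *Many* Answers

Open-ended tasks have many acceptable answers, which should make agreement harder. Let $\kappa^*(n,\alpha,q)$ be the supremum of the consensus over $q$-diverse systems with $n$ agents and agreement levels at most $\alpha$.

**Theorem 2 (The square-root law).**

*(i) Let $q\ge2$. If $\varepsilon(S)\ge\varepsilon>0$ and $\mu_c\le1/q$ for all $c$, then*
$$\delta\ \ge\ \frac{\kappa}{20}\sqrt{\varepsilon\log q}. \tag{4}$$

*(ii) There are universal constants $c_1,c_2>0$ such that, for all integers $1\le\alpha<n$ and $q\ge2$,*
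$$c_1(\sqrt\tau+\tau)\ \le\ \log\frac1{\kappa^*(n,\alpha,q)}\ \le\ c_2(\sqrt\tau+\tau),\qquad \tau=\frac{n-\alpha}{\alpha}\log q .$$
*The right-hand inequality is achieved by systems whose answers are exactly uniform on $[q]$.*

**Interpretation and discussion.** The single parameter $\tau$ governs the problem. Finner's inequality gives $\kappa^*\le e^{-\tau}$, and this exponent has the right order when $\tau\ge1$. When consensus is high, the term $\sqrt\tau$ dominates. In particular, coordinating on $\ell$ fair bits at once costs only about $\sqrt\ell$ times as much dissent as coordinating on one, and this saving cannot be improved.

### 3.3 The Role of the Sharing Structure

The optimal values above allow us to choose who holds what. In thought communication, the structure is instead recovered from data. We therefore ask how much consensus a *given* structure supports.

**Theorem 3 (Consensus on a prescribed structure).** *For every structure $S$ on $n$ agents and every $q\ge2$, the infimum $\delta^*(S,q)$ of the dissent over $q$-diverse systems with that structure satisfies*
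$$\frac1{21}\min\Big\{1,\sqrt{\varepsilon(S)\log q}\Big\}\ \le\ \delta^*(S,q)\ \le\ 20\sqrt{\varepsilon(S)\,\log q\,\log(2n)} .$$

**Interpretation and discussion.** The linear program (1) and its dual both have a meaning. The primal solution weights the agents that obstruct consensus. The dual solution weights the thoughts so that no agent misses more than $\varepsilon(S)$ of the total, and our construction votes with those weights. The factor $\sqrt{\log n}$ is necessary up to $\sqrt{\log\log n}$ (Appx. B).

### 3.4 Discussion on Theoretical Contribution

For arbitrary structures, the closest earlier bound is the inequality of Finner (1992), applied to shared randomness by Gavinsky et al. (2013) and to networks by Renou et al. (2019). It bounds each $\mu_c$ by the marginal probabilities of the answer $c$, and it is tight for boxes. The square root appears only when competing answers are treated together.

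Square-root bounds are known in a special case. If there are $n$ thoughts and agent $a$ misses only the $a$-th, the dissent event is a vertex separator of a Hamming graph. Two answers are then governed by vertex isoperimetry (Harper, 1966, 1999). If the thoughts are also fair bits, taking $q$ polynomial in $n$ gives the problem of the integrity of the hypercube. Balogh et al. (2018) proved the upper bound for that problem, and a matching lower bound appeared recently (arXiv:2612.47453). We claim no novelty for these cases.

Our theorems remove both restrictions. First, agents may miss arbitrary overlapping sets of thoughts, so Hamming distance no longer describes the problem. Second, thoughts may be continuous, so the hypercontractivity used in isoperimetry on the cube (see Eldan et al., 2022) is unavailable. For instance, an arbitrarily rare event determined by $Z_1$ survives the resampling of a random fraction $t$ of the thoughts with probability at least $1-t$. Our substitute is an entropy inequality for variables that stay near an upper bound (Lemma 3). Each agent's own answer supplies that bound.

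The proofs also use established ideas. The potential in Thm. 1 adapts the functional of Bobkov (1997) and its martingale treatment by Barthe and Maurey (2000). Lemma 1 follows the semigroup method of Ledoux (1994), which Klartag et al. (2016) developed for abelian Cayley graphs.

## 4 Certifying Shared Thoughts from Answers

Recovering thoughts requires model states or a proxy for them. Consensus can be observed even for closed-source agents, so we now read the bounds in reverse.

### 4.1 Locating the Thoughts Behind an Answer

A system may contain unanimous thoughts, such as the prompt itself. The next result allows them and needs no diversity assumption.

**Theorem 4 (Widely held thoughts determine the answer).** *For any system and any $\varepsilon\in(0,1)$, let $U=\{j:\alpha_j>(1-\varepsilon)n\}$. There is a function $\hat Y$ of $Z_U$ such that*
$$\mathbb P\big(Y_1=\dots=Y_n=\hat Y\big)\ \ge\ 1-\delta-\frac{4\delta}{\sqrt\varepsilon}.$$

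Taking $\varepsilon=1/n$, the unanimous thoughts predict the group's answer with error at most $\delta(1+4\sqrt n)$. Example 1 shows that the order $\sqrt n$ is necessary.

### 4.2 Bounding the Agreement Level

Let $\alpha$ be the largest agreement level, and suppose $\kappa>0$. Under their respective conditions on the answers, (2) and (4) give
$$\frac{n-\alpha}{\alpha}\le\Big(\frac{\delta}{p\kappa}\Big)^2,\qquad\qquad 1-\frac\alpha n\le\frac{400\,\delta^2}{\kappa^2\log q}.$$
The right-hand sides can be estimated by rerunning the agents on a fixed prompt. For a small enough group, the bounds force $\alpha=n$. The table shows when a unanimous thought is certified on a balanced binary question.

| Consensus | Certified by Finner's inequality | Certified by (2) | No certificate possible (Example 1) |
|---|---|---|---|
| 90% | $n\le7$ | $n\le21$ | $n\ge64$ |
| 95% | $n\le14$ | $n\le91$ | $n\ge256$ |
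| 99% | $n\le69$ | $n\le2451$ | $n\ge6368$ |

### 4.3 Why Pairs of Answers Are Not Enough

The identifiability theory of Zheng et al. treats two agents at a time. When only answers are observed, this restriction loses the square.

**Proposition 5.** *For integers $1\le\alpha<n$ and $q\ge2$, there are two systems with uniform answers on $[q]$ in which every pair $(Y_a,Y_b)$ has the same law. In the first, all agreement levels equal $\alpha$. In the second, $\delta\le2(1-\alpha/n)$.*

Put $\varepsilon=1-\alpha/n$ and let it be small. The consensus of the second system certifies a thought missed by only $O(\varepsilon^2)$ of the agents. Its pairwise laws remain compatible with every thought being missed by a fraction $\varepsilon$.

## 5 Related Works

**Latent communication and identifiability.** Shared latent variables can be identified from aligned views (von Kügelgen et al., 2021; Yao et al., 2024) or through Jacobian sparsity (Zheng et al., 2025, 2026). These results concern exact recovery from rich observations. Thm. 4 instead quantifies what approximate agreement of discrete outputs implies. Recent empirical studies examine whether latent messages are used by their receivers (Zhang and Emu, 2026) and what unanimity in debate reflects (Shu, 2026).

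**Common randomness and causal networks.** Steudel and Ay (2015) infer common ancestors from entropies, and Wolfe et al. (2019) derive constraints for individual networks by inflation. Mossel and O'Donnell (2005) study agreement on a bit when the parties see independently corrupted copies of one source. Bogdanov and Mossel (2011) study many-bit agreement for two parties, and our plurality construction resembles their nearest-codeword rule. In our setting, the missing information follows a fixed and arbitrary incidence structure.

## 6 Conclusion

For independent thoughts, the least dissent grows as the square root of the fraction of agents that miss each thought. We obtained the exact asymptotic constant for two answers and the correct order for any number of answers. Several *limitations* remain. We do not determine the sharp constant for three or more answers, or the exact optimum for small groups. The constants in Thms. 2 and 3 are not optimized. The certificates of §4.2 need answers that vary across runs, and we have not tested them on LLM agents.

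---

# Appendix

## A Proofs

Let $D$ be the event of dissent. In the lower bounds, we fix a probability vector $w$ with
$$\sum_{a:\,j\notin S_a}w_a\ge\varepsilon\qquad\text{for all }j. \tag{5}$$

Several constructions use the *$k$-group structure*, defined for $2\le k\le n/(n-\alpha)$. Split the agents into $k$ groups of size at least $n-\alpha$, and give thought $i\in[k]$ to everyone outside group $i$. Agents may also have private seeds. All agreement levels are then at most $\alpha$.

### A.1 Proof of Theorem 1

**Step 1: revealing the thoughts.** Partition $[0,1]$ into intervals of lengths $w_a$, and let $a(x)$ be the agent whose interval contains $x$. Norms below are in $L^2[0,1]$. With $\mathcal F_j=\sigma(Z_1,\dots,Z_j)$, define the martingales
$$\pi_j(x)=\mathbb P(Y_{a(x)}=1\mid\mathcal F_j),\quad m_j=\int_0^1\pi_j,\quad v_j=\pi_j-m_j,\quad \delta_j=\mathbb P(D\mid\mathcal F_j).$$
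We have $m_0\in[p,1-p]$, and $m_N\in\{0,1\}$ outside $D$. Two answers can differ only on $D$, so
$$|\pi_j(x)-\pi_j(x')|\le\delta_j\ \text{ for all }x,x',\qquad\text{and hence}\qquad\|v_j\|\le\delta_j/2. \tag{6}$$
By independence, revealing $Z_j$ does not change the conditional law of $Y_a$ when $j\notin S_a$. By (5), there is a deterministic set $R_j\subseteq[0,1]$ of measure exactly $\varepsilon$ such that
$$\pi_j=\pi_{j-1}\quad\text{on }R_j. \tag{7}$$

**Step 2: proof of (2).** Write $\Delta$ for the increment at time $j$. By (7) and Cauchy–Schwarz,
$$(\Delta m)^2\le(1-\varepsilon)\|\Delta\pi\|^2=(1-\varepsilon)\big((\Delta m)^2+\|\Delta v\|^2\big).$$
Thus $|\Delta m|\le K\|\Delta v\|$, where $K=\sqrt{(1-\varepsilon)/\varepsilon}$.

We use the weak-type inequality of Burkholder (1991). If $X,X'$ are Hilbert-space-valued martingales with $\|X'_0\|\le\|X_0\|$ and $\|\Delta X'\|\le\|\Delta X\|$ at every step, then $\lambda\,\mathbb P(\|X'_N\|\ge\lambda)\le2\,\mathbb E\|X_N\|$ for all $\lambda>0$.

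Take $X_j=Kv_j$, $X'_j=m_j-m_0$, and $\lambda=p$. By (6), we get $p\kappa\le2K\,\mathbb E\|v_N\|\le K\delta$, which is (2).

**Step 3: a locally convex function.** The profile $I$ is concave and symmetric about $\frac12$. It satisfies $I(0)=0$, $II''=-1$, and $I(\frac12)=(2\pi)^{-1/2}<0.4$. Put $J(m)=I(\eta+(1-2\eta)m)$ on $[0,1]$. Then
$$JJ''=-(1-2\eta)^2,\qquad \eta/2\le J\le0.4,\qquad |J'|\le J/\eta .$$
The lower bound on $J$ uses $I(\eta)\ge2\eta I(\frac12)$. The bound on $J'$ uses $|I'(x)|\le I(x)/\min(x,1-x)$. Both follow from concavity.

For $b\in[0,1]$, let $G_b(m)=\sqrt{J(m)^2+(m-b)^2}$. Then $|G_b'|\le|J'|+1\le1/\eta$. With $s=m-b$, differentiation gives
$$G_b^3\,G_b''=(J-sJ')^2-(1-2\eta)^2G_b^2 .$$
If $|s|\le\eta^2$, then $J-sJ'\ge(1-\eta)J$ and $G_b\le(1+2\eta^2)J$. Since $(1-2\eta)(1+2\eta^2)\le1-\eta$, the function $G_b$ is convex within distance $\eta^2$ of $b$.

Consequently, for $m,m'\in[0,1]$ with $|m-b|\le\eta^2$,
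$$G_b(m')\ \ge\ G_b(m)+G_b'(m)(m'-m)-\frac4\eta\,|m'-b|\,\mathbf 1\{|m'-b|>\eta^2\}. \tag{8}$$
When the indicator is zero, this is convexity. Otherwise it follows from $|G_b'|\le1/\eta$ and $|m'-m|\le2|m'-b|$.

**Step 4: proof of (3).** Define
$$\Psi_j=\sqrt{J(m_j)^2+\|v_j\|^2/\varepsilon},\qquad \ell_j=\frac4\eta\,\delta_j\mathbf 1\{\delta_j>\eta^2\}.$$
Let $T$ be the first $j\ge0$ with $\delta_j>\eta^2$, or $N$ if there is none.

Fix $j\ge1$ and work on $\{T\ge j\}\in\mathcal F_{j-1}$. Let $b$ be the average of $\pi_{j-1}$ over $R_j$. It is $\mathcal F_{j-1}$-measurable, and by (7) it is also the average of $\pi_j$ over $R_j$. By (6),
$$|m_{j-1}-b|\le\delta_{j-1}\le\eta^2,\qquad |m_j-b|\le\delta_j.$$
Hence (8) gives
$$\mathbb E[G_b(m_j)+\ell_j\mid\mathcal F_{j-1}]\ge G_b(m_{j-1}).$$

For $i\in\{j-1,j\}$, the coefficient of $v_i/\sqrt\varepsilon$ along the unit vector $\mathbf 1_{R_j}/\sqrt\varepsilon$ is $b-m_i$. Let $y_i$ be the component of $v_i/\sqrt\varepsilon$ orthogonal to that vector. Then $\Psi_i$ is the norm of $(G_b(m_i),y_i)$ in $\mathbb R\oplus L^2$, and $\mathbb E[y_j\mid\mathcal F_{j-1}]=y_{j-1}$. The triangle inequality and Jensen's inequality give
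$$\mathbb E[\Psi_j+\ell_j\mid\mathcal F_{j-1}]\ \ge\ \mathbb E\big[\|(G_b(m_j)+\ell_j,\,y_j)\|\ \big|\ \mathcal F_{j-1}\big]\ \ge\ \Psi_{j-1}.$$
Sum over $j\le T$. Since $\ell_j=0$ for $j<T$ and $\mathbb E\delta_T=\delta$, we obtain $\Psi_0\le\mathbb E\Psi_T+4\delta/\eta$.

By (6), $\Psi_T\le J(m_T)+\delta_T/(2\sqrt\varepsilon)$. If $\delta_T\le\eta^2$, then $T=N$ and the agents agree, so $J(m_T)=I(\eta)$. Otherwise $J(m_T)\le0.4\,\delta_T/\eta^2$. Finally, $\Psi_0\ge J(m_0)\ge I(p)$. Therefore
$$I(p)\le I(\eta)+\delta\Big(\frac1{2\sqrt\varepsilon}+\frac{0.4}{\eta^2}+\frac4\eta\Big)\le I(\eta)+\delta\Big(\frac1{2\sqrt\varepsilon}+\frac3{\eta^2}\Big),$$
which is (3).

**Step 5: sharpness.** Put $\varepsilon=1-\alpha/n$. Taking $\eta=\varepsilon^{1/6}$ in (3) gives the asymptotic lower bound.

For the upper bound, use the $k$-group structure with $k$ the largest even integer at most $1/\varepsilon$. Let the thoughts be fair bits, with sum $B$. Let $s$ be the largest integer with $\mathbb P(\mathrm{Bin}(k-1,\frac12)\ge s)\ge p$. Then $s\ge k/2$, so this probability lies in $[p,\frac12]$. Each agent answers $1$ exactly when it sees at least $s$ ones. Dissent requires $B=s$.

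The central limit theorem gives $(2s-k)/\sqrt k\to-\Phi^{-1}(p)$. The de Moivre–Laplace local limit theorem then gives $\mathbb P(B=s)\sim2I(p)/\sqrt k\sim2I(p)\sqrt\varepsilon$. ∎

### A.2 Proof of Theorem 2

Each thought has the law of a measurable function of a uniform variable. We may therefore assume that $Z$ is uniform on the torus $(\mathbb R/\mathbb Z)^N$. Let $\xi^a$ be uniform on the subtorus where the coordinates in $S_a$ vanish. For a bounded Borel function $G$ with values in $\mathbb R$ or $\ell^2$, set
$$\mathsf E_aG(z)=\mathbb E\,G(z+\xi^a),\qquad \mathsf V_aG=\mathsf E_a\|G\|^2-\|\mathsf E_aG\|^2 .$$
These are the conditional mean and variance given $Z_{S_a}$.

Let $\mathcal L=\sum_aw_a(\mathsf E_a-\mathrm{Id})$ and $P_t=e^{t\mathcal L}$. The operator $P_t$ is convolution with a symmetric probability measure. It is therefore self-adjoint and commutes with translations. Define
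$$\Gamma(G)(z)=\sum_aw_a\,\mathbb E\|G(z+\xi^a)-G(z)\|^2 .$$
Expanding the square gives
$$\Gamma(G)=\mathcal L\|G\|^2-2\langle G,\mathcal LG\rangle=\sum_aw_a\big(\mathsf V_aG+\|G-\mathsf E_aG\|^2\big). \tag{9}$$

We encode the answers by vectors in $\ell^2$:
$$F_c=\mathbf 1\{Y_1=\dots=Y_n=c\},\qquad F^a_c=\mathbf 1\{Y_a=c\}.$$
Then $\mathsf E_aF^a=F^a$ and $F^a-F=\mathbf 1_DF^a$. Put $u_t=P_tF$ and $\Lambda(t)=\mathbb E\langle F,u_t\rangle$.

**Lemma 1.** *Assume (5). For every $t>0$,*
$$\Gamma(u_t)\le\frac1t\ \text{ pointwise},\qquad \sum_aw_a\,\mathbb E\,\mathsf V_au_t\le\frac\kappa{2t},\qquad \Lambda(t)\ge\kappa-2\delta\sqrt t. \tag{10}$$
*Moreover,*
$$\kappa-\sum_c\mu_c^2\le\frac{4\delta}{\sqrt\varepsilon}. \tag{11}$$

*Proof.* Since $P_s$ is a convolution, Jensen's inequality gives $\Gamma(P_sG)\le P_s\Gamma(G)$. Hence
$$\frac d{ds}P_s\|P_{t-s}F\|^2=P_s\Gamma(P_{t-s}F)\ge\Gamma(u_t).$$
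Integrating over $s\in[0,t]$ gives $t\,\Gamma(u_t)\le P_t\|F\|^2$. The right side is at most $1$ and has mean $\kappa$. Also $\mathsf V_au_t$ and $\|u_t-\mathsf E_au_t\|^2$ have equal means. With (9), this proves the first two claims.

Next, $F^a$ is orthogonal in $L^2$ to $u_t-\mathsf E_au_t$. Therefore
$$-\Lambda'(t)=\sum_aw_a\,\mathbb E\langle F-F^a,\ u_t-\mathsf E_au_t\rangle\le\mathbb E\big[\mathbf 1_D\sqrt{\Gamma(u_t)}\big]\le\frac\delta{\sqrt t}.$$
Since $\Lambda(0)=\kappa$, the third claim follows.

Finally, $\mathsf E_a$ annihilates each character of the torus that involves a coordinate outside $S_a$, and fixes the others. By (5), each nonconstant character is an eigenfunction of $\mathcal L$ with eigenvalue at most $-\varepsilon$. Thus
$$\Lambda(1/\varepsilon)\le\sum_c\mu_c^2+e^{-1}\Big(\kappa-\sum_c\mu_c^2\Big).$$
Comparing with (10) gives (11), because $2/(1-e^{-1})<4$. ∎

For bounded $g\ge0$, let $\mathrm{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. Define $\mathrm{Ent}_a(g)$ in the same way with $\mathsf E_a$ in place of $\mathbb E$. The next lemma is a known form of Shearer's inequality (see Madiman and Tetali, 2010).

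**Lemma 2.** *Under (5), $\ \varepsilon\,\mathrm{Ent}(g)\le\sum_aw_a\,\mathbb E\,\mathrm{Ent}_a(g)$.*

*Proof.* By homogeneity, assume that $g$ is a probability density. Under this density, let $d_j\ge0$ be the mean relative entropy of the $j$-th coordinate, given all earlier coordinates, with respect to the uniform law. The chain rule gives $\mathrm{Ent}(g)=\sum_jd_j$. The chain rule for the marginal on $S_a$, together with convexity of relative entropy, gives $\mathrm{Ent}(\mathsf E_ag)\le\sum_{j\in S_a}d_j$. Hence
$$\mathbb E\,\mathrm{Ent}_a(g)=\mathrm{Ent}(g)-\mathrm{Ent}(\mathsf E_ag)\ge\sum_{j\notin S_a}d_j .$$
Average over $a$ and use (5). ∎

**Lemma 3.** *Let $0\le X\le h$ have mean $m>0$ and standard deviation $\sigma$, and put $M=\mathbb EX^2$. Then*
$$M\log\frac M{m^2}\ \le\ \mathrm{Ent}(X^2)\ \le\ 9\sigma^2+3\sigma(h-m).$$
*The upper bound also holds when $m=0$.*

*Proof.* The case $m=0$ is trivial. Otherwise, let $\tilde{\mathbb E}$ be expectation under the density $X^2/M$, so that $\mathrm{Ent}(X^2)=M\,\tilde{\mathbb E}\log(X^2/M)$. Jensen's inequality gives $\tilde{\mathbb E}\log(1/X)\le\log(m/M)$, which proves the lower bound.

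Let $s$ be the standard deviation of $X^2$. Then $s^2\le\mathbb E(X^2-m^2)^2\le(h+m)^2\sigma^2$. By Jensen's inequality and $\log(1+x^2)\le\min(x^2,x)$ for $x\ge0$,
$$\mathrm{Ent}(X^2)\le M\log(1+s^2/M^2)\le\min(s^2/M,\ s).$$
If $h\le2m$, then $s^2/M\le9\sigma^2$, since $M\ge m^2$. If $h>2m$, then $s\le(h+m)\sigma\le3(h-m)\sigma$. ∎

**Proof of (i).** We may assume $\kappa>0$. Since $\sum_c\mu_c^2\le\kappa/q\le\kappa/2$, inequality (11) gives $\delta\ge\kappa\sqrt\varepsilon/8>0$. This proves (4) for $q\le64$.

Now let $q\ge64$. Put $t=\kappa^2/(32\delta^2)$ and $u=u_t$, with coordinates $u_c$. By (10),
$$\sum_c\mathbb Eu_c^2=\Lambda(2t)\ge\kappa/2.$$
Also $\mathbb Eu_c=\mu_c$. The lower bound in Lemma 3 and the log-sum inequality, over the answers with $\mu_c>0$, give
$$\sum_c\mathrm{Ent}(u_c^2)\ \ge\ \Lambda(2t)\log\frac{\Lambda(2t)}{\sum_c\mu_c^2}\ \ge\ \frac\kappa2\log\frac q2. \tag{12}$$

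For the opposite bound, fix an agent $a$ and let $h=P_tF^a$. This function depends only on $Z_{S_a}$. It satisfies
$$0\le u_c\le h_c,\qquad\sum_c(h_c-u_c)=P_t\mathbf 1_D .$$
Apply the upper bound in Lemma 3 conditionally on $Z_{S_a}$. Summing over $c$ and using $\mathsf V_au_c\le\mathsf V_au$, we obtain
$$\sum_c\mathrm{Ent}_a(u_c^2)\ \le\ 9\,\mathsf V_au+3\sqrt{\mathsf V_au}\ \,\mathsf E_aP_t\mathbf 1_D .$$
Since $\mathsf V_au$ depends only on $Z_{S_a}$, the last $\mathsf E_a$ can be dropped after taking expectations. By (9) and (10), $\sum_aw_a\sqrt{\mathsf V_au}\le t^{-1/2}$ pointwise. Lemma 2 and (10) now give
$$\varepsilon\sum_c\mathrm{Ent}(u_c^2)\ \le\ \frac{9\kappa}{2t}+\frac{3\delta}{\sqrt t}\ =\ \big(144+3\sqrt{32}\big)\frac{\delta^2}\kappa\ \le\ 161\,\frac{\delta^2}\kappa. \tag{13}$$
Combining (12) and (13) yields $\varepsilon\log(q/2)\le322\,\delta^2/\kappa^2$. For $q\ge64$ we have $\log(q/2)\ge\frac56\log q$. Since $322\cdot\frac65<400$, this proves (4). ∎

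**Proof of the left inequality in (ii).** Finner (1992) proved the following. If each of a family of independent variables is used by at most $\alpha$ of the events $E_a$, then $\mathbb P(\bigcap_aE_a)\le\prod_a\mathbb P(E_a)^{1/\alpha}$.

Let $\bar p_c=\frac1n\sum_a\mathbb P(Y_a=c)\le1/q$. Finner's inequality and the AM–GM inequality give $\mu_c\le\bar p_c^{\,n/\alpha}\le\bar p_c\,e^{-\tau}$. Thus $\log(1/\kappa)\ge\tau$, which suffices for $\tau\ge\frac12$.

If $\tau<\frac12$, then $n<2\alpha$, so $(1-\alpha/n)\log q\ge\tau/2$. Part (i) gives $\log(1/\kappa)\ge\log\big(1+\frac1{20}\sqrt{\tau/2}\big)$, which suffices in this range. ∎

**Proof of the right inequality in (ii).** Put $r=n-\alpha$. If $r>\alpha$, split the agents into $\lceil n/\alpha\rceil$ groups of size at most $\alpha$. Give each group an independent uniform answer. Then $\kappa=q^{-\lceil r/\alpha\rceil}\ge e^{-2\tau}$.

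If $r\le\alpha$, use the $k$-group structure with $k=\lfloor n/r\rfloor$. Since $k-1=\lfloor\alpha/r\rfloor\ge\alpha/(2r)$, we have $(\log q)/(k-1)\le2\tau$. We give two rules.

*Plurality rule.* Thought $i$ consists of independent fair bits $\sigma_{i,c}$ for $c\in[q]$. Let $B_c=\sum_i\sigma_{i,c}$. An agent in group $i$ chooses a maximizer of $B_c-\sigma_{i,c}$, breaking ties uniformly. By symmetry, its answer is uniform. The agents agree whenever one total exceeds all the others by at least two.

Let $\beta$ be the mass function of $B_1$, and let $B^*=\max_cB_c$. Since $\mathbb P(B^*=x)\le q\beta(x)\mathbb P(B_1\le x)^{q-1}$,
$$\kappa\ \ge\ q\sum_{x=0}^k\beta(x+2)\,\mathbb P(B_1\le x)^{q-1}\ \ge\ \mathbb E\,\frac{\beta(B^*+2)}{\beta(B^*)} .$$
For $0\le x\le k$, put $y=(2x+3-k)_+$. Then
$$\frac{\beta(x+2)}{\beta(x)}=\frac{k-x}{x+1}\cdot\frac{k-x-1}{x+2}\ \ge\ 1-\frac{4y}k .$$
Indeed, for $x<k$ both factors are at least $(1-2y/k)_+$, and for $x=k$ the right side is negative. The sub-Gaussian maximal inequality gives $\mathbb E(B^*-k/2)_+\le\sqrt{(k/2)\log(q+1)}\le\sqrt{k\log q}$. Hence
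$$\delta\le8\sqrt{\frac{\log q}k}+\frac{12}k\le20\sqrt{\frac{\log q}k}\le20\sqrt{2\tau}.$$

*Parity rule.* Let $b=\lceil(2q)^{1/(k-1)}\rceil\le4e^{2\tau}$, and let each thought be uniform on $\mathbb Z/b\mathbb Z$. There are $b^{k-1}\ge2q$ vectors of length $k$ with sum zero. Label at least half of them with elements of $[q]$, using every label equally often.

Each agent completes the $k-1$ entries it sees to a vector with sum zero. It answers with that vector's label, or privately and uniformly if there is no label. Its answer is uniform. The agents agree whenever the true vector has sum zero and is labeled. Thus $\kappa\ge1/(2b)\ge e^{-2\tau}/8$.

If $20\sqrt{2\tau}\le\frac12$, the plurality rule gives $\log(1/\kappa)\le40\sqrt{2\tau}$. Otherwise $\tau\ge1/3200$, and the parity rule gives $\log(1/\kappa)\le\log8+2\tau=O(\tau)$. ∎

### A.3 Proof of Theorem 3

The lower bound follows by solving (4) for $\delta$.

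For the upper bound, write $\varepsilon=\varepsilon(S)$, $L=\log(2n)$, and $x=\sqrt{\varepsilon L\log q}$. If $\varepsilon=0$, a unanimous thought supplies the answer. If $x>1/20$, the claim is trivial. So assume $0<x\le1/20$, which implies $\varepsilon\le\frac12$.

By the minimax theorem, there is a probability vector $\lambda$ on the thoughts with $\varepsilon_a:=\sum_{j\notin S_a}\lambda_j\le\varepsilon$ for every $a$. For independent standard normal variables $\gamma_j$, put
$$X=\sum_j\sqrt{\lambda_j}\,\gamma_j,\qquad X_a=\frac1{1-\varepsilon_a}\sum_{j\in S_a}\sqrt{\lambda_j}\,\gamma_j .$$
Then $\mathrm{Var}\,X=\mathrm{Cov}(X,X_a)=1$ and $\mathrm{Var}\,X_a\in[1,2]$. So the Gaussian vector $(X_a-X)_a$ is independent of $X$. Its coordinates have variances $\varepsilon_a/(1-\varepsilon_a)\le2\varepsilon$. Let $M=\max_a|X_a-X|$.

Set $\theta=2\sqrt{\log q}\ge1$ and $E_a=\{X_a>\theta\}$. The standard Gaussian tail bounds give
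$$\frac{\phi(\theta)}{2\theta}\le1-\Phi(\theta)\le\mathbb P(E_a)\le e^{-\theta^2/4}=\frac1q .$$

We now use correlated sampling (Broder, 1997; Holenstein, 2007). Let thought $j$ contain an infinite sequence of independent copies of $\gamma_j$. Agent $a$ answers with the index of the first trial in which $E_a$ occurs. This system is $q$-diverse. Considering the first trial in which any $E_a$ occurs shows that
$$\delta=\frac{\mathbb P\big(\bigcup_aE_a\setminus\bigcap_aE_a\big)}{\mathbb P\big(\bigcup_aE_a\big)}.$$
The numerator is at most $\mathbb P(|X-\theta|\le M)\le2\phi(\theta)\,\mathbb E[Me^{\theta M}]$. Using $ye^y\le(e^{2y}-1)/2$ for $y\ge0$, we get
$$\delta\le4\,\mathbb E[\theta Me^{\theta M}]\le2\big(\mathbb Ee^{2\theta M}-1\big).$$

For $s=\sqrt{L/\varepsilon}$, we have $\mathbb Ee^{sM}\le2n\,e^{\varepsilon s^2}=e^{2L}$. Since $2\theta/s=4x/L\le1$, Jensen's inequality gives $\mathbb Ee^{2\theta M}\le e^{8x}$. Finally, $2(e^{8x}-1)\le20x$ on $[0,1/20]$, by convexity and evaluation at the endpoints. ∎

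### A.4 Proof of Theorem 4

Condition on $Z_U=z$. The remaining thoughts are independent and satisfy (5) with uniform weights. Lemma 1 applies, since its proof does not require the sets $S_a$ to be nonempty.

Let $\mu_c(z)$, $\kappa(z)$, and $\delta(z)$ be the conditional quantities. Let $\hat Y(z)$ be the first maximizer of $\mu_c(z)$ in a fixed enumeration of the answers. By (11),
$$\mu_{\hat Y(z)}(z)\ \ge\ \sum_c\mu_c(z)^2\ \ge\ \kappa(z)-\frac{4\delta(z)}{\sqrt\varepsilon}.$$
Averaging over $z$ proves the claim. ∎

### A.5 Proof of Proposition 5

The first system is the min-hash scheme of Broder (1997). For every set of $\alpha$ agents, create a thought held by exactly that set. It consists of a uniform priority in $[0,1]$ and an independent uniform label in $[q]$. Each agent answers with the label of its highest-priority thought.

Two agents use different thoughts exactly when the highest-priority thought held by either of them is held by only one. With $r=n-\alpha$, this has probability
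$$\rho=\frac{2\binom{n-2}{\alpha-1}}{2\binom{n-2}{\alpha-1}+\binom{n-2}{\alpha-2}}=\frac{2r}{n+r-1}\le\frac{2r}n .$$
On that event, their answers are independent and uniform. Otherwise they are equal and uniform.

In the second system, one unanimous thought contains a biased coin and a uniform label. With probability $1-\rho$, everyone answers with the label. With probability $\rho$, everyone answers uniformly using a private seed. The pairwise laws match those of the first system, and $\delta\le\rho$. ∎

## B Supplementary Discussion

**The dependence on $n$ in Theorem 3.** Let $b\ge4$ be even, and take $N=b^2/2$ thoughts. For each set of $b$ thoughts, include one agent that misses exactly that set. Uniform weights on agents and on thoughts show that $\varepsilon(S)=2/b$. Also $\log n=\Theta(b\log b)$.

Consider any $2$-diverse system on this structure. Two thought vectors at Hamming distance at most $b$ look identical to some agent. Consensus events for different answers are therefore at distance greater than $b$. The bounded differences inequality implies that two sets at this distance have probabilities whose product is at most $e^{-b^2/N}=e^{-2}$.

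Since every $\mu_c\le\frac12$, we can greedily split the answers into two classes whose consensus probabilities differ by at most $\frac12$. Their product is at least $(\kappa^2-\frac14)/4$. Hence $\kappa^2\le\frac14+4e^{-2}<0.81$, and $\delta>0.1$. For these structures,
$$\frac{\delta^*(S,2)}{\sqrt{\varepsilon(S)}}=\Omega(\sqrt b)=\Omega\bigg(\sqrt{\frac{\log n}{\log\log n}}\bigg).$$
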